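# The Complexity of Finding Small Aggregate Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that deciding whether a factored Markov decision process (MDP) has an ε-homogeneous partition with three blocks is NEXP-complete, for every fixed rational ε strictly between 0 and 1. This raises the $\mathrm{coNP^{PP}}$ lower bound of Goldsmith and Sloan for model aggregation to a tight one. The problem remains NEXP-hard when the alternative to three blocks is more than $|\mathcal S|^{1-\delta}$ blocks, and when the network has one action, bounded in-degree, and no synchronous arcs. We also show that their $k$-partition existence problem, in which the partition must have a short description, is complete for $\exists\forall\mathrm{CP}$. Finally, we show that exact aggregation is complete for $\mathrm{C_=P}$, PSPACE, or EXP, according to whether the number of blocks is a constant, is given in unary, or is given in binary.

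## Introduction

A Markov decision process models an agent that chooses actions, moves at random between states, and collects rewards. In planning, a state is usually an assignment to $n$ Boolean *fluents*, so a short description specifies a process with $2^n$ states. Model aggregation tries to replace this process by a much smaller one, by merging states that have the same rewards and nearly the same probability of moving into each group of merged states. Dean and Givan (1997) developed the exact version of this idea. Dean, Givan, and Leach (1997) developed the approximate version, in which the groups form an *ε-homogeneous partition*.

Finding a smallest partition of a factored MDP was first shown to be NP-hard (see Givan, Dean, & Greig 2003). The main theorem of Goldsmith and Sloan (2000) is that testing a given partition is $\mathrm{coNP^{PP}}$-hard, and they derive the same lower bound for finding a smallest one. They also place the search for a small partition with a short description in $\exists\forall\mathrm{CP}$. We know of no later improvement of these bounds. For models given as explicit tables, Even-Dar and Mansour (2003) proved NP-hardness of finding a minimal ε-equivalent MDP. Kiefer and Tang (2021) proved NP-completeness for a related notion of quotient, with five blocks and with ε part of the input.

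We show that the factored problem is NEXP-complete, and that it is already this hard to tell whether the model collapses to three states or can hardly be compressed at all. In particular, the absence of a polynomial-time algorithm needs no unproved assumption. The table gives the class for which each version of the problem is complete.

| Problem | $\varepsilon=0$ | fixed $0<\varepsilon<1$ |
|---|---|---|
| Test a given partition | $\mathrm{C_=P}$ | $\mathrm{coNP^{PP}}$ |
| At most 2 blocks | $\mathrm{C_=P}$ | $\mathrm{coNP^{PP}}$ |
| At most $k$ blocks, fixed $k\ge3$ | $\mathrm{C_=P}$ | NEXP |
| At most $k$ blocks, $k$ in unary | PSPACE | NEXP |
| At most $k$ blocks, $k$ in binary | EXP | NEXP |
| At most $k\ge 3$ blocks, short description | not settled here | $\exists\forall\mathrm{CP}$ |

The $\mathrm{coNP^{PP}}$ entries extend the theorem of Goldsmith and Sloan to every fixed ε and to two blocks. They also repair its proof, which has been affected by a later result of Akmal and Williams (2021).

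## Definitions

An MDP has a state set $\mathcal S$, a list of actions, transition probabilities $T(s,a,t)$, and integer rewards $r(s,a)$. We write $T(s,a,B)=\sum_{t\in B}T(s,a,t)$, and omit $a$ when there is one action. A *successor* of $s$ is a state reached from $s$ in one step with positive probability.

### 2TBNs

In a *factored* MDP, $\mathcal S=\{0,1\}^n$, the reward is computed by a circuit, and each action is given by a two-phase temporal Bayes network (2TBN). The network gives the distribution of the new value of each fluent by a table of rationals, indexed by the values of its parents. An arc from an old value is *asynchronous*. An arc from another new value is *synchronous*, and such arcs form no cycle. If $\Lambda$ is the product of all denominators in the tables, then $\Lambda\,T(s,a,t)$ is an integer computable in polynomial time.

We call a factored MDP *$d$-local* if it has one action, no synchronous arcs, at most $d$ parents per fluent, and a reward circuit that reads at most three fluents.

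### Model Reduction

A partition of $\mathcal S$ is *ε-homogeneous* if, whenever $s$ and $s'$ share a block,

$$r(s,a)=r(s',a)\qquad\text{and}\qquad |T(s,a,B)-T(s',a,B)|\le\varepsilon$$

for every action $a$ and block $B$. We write $\mu_\varepsilon(M)$ for the least number of blocks in such a partition of $M$.

**Representing Partitions.** A *description* of a partition is a list of Boolean formulas, one for each block. Our results also hold if circuits are allowed. The number $\mu_\varepsilon(M)$ is defined without regard to description length.

## Relevant Complexity Classes

All reductions are polynomial-time many-one reductions. See (Papadimitriou 1994) for the standard classes.

GapP is the class of differences of #P functions. It contains the integer functions computable in polynomial time, and is closed under subtraction, uniform sums of exponentially many terms, and uniform products of polynomially many terms (Fenner, Fortnow, & Kurtz 1994). The languages in PP are the sets $\{x:f(x)\ge0\}$ with $f\in\mathrm{GapP}$, and those in $\mathrm{C_=P}$ are the sets $\{x:f(x)=0\}$.

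Prefixing polynomially bounded quantifiers to PP gives $\forall\mathrm{CP}=\mathrm{coNP^{PP}}$ and $\exists\forall\mathrm{CP}$ (Wagner 1986; Torán 1991). We have

$$\mathrm{C_=P}\subseteq\mathrm{PP}\subseteq\mathrm{coNP^{PP}}\subseteq\exists\forall\mathrm{CP}\subseteq\mathrm{PSPACE}\subseteq\mathrm{EXP}\subseteq\mathrm{NEXP}.$$

The following questions about a Boolean formula $F$ are complete for $\mathrm{C_=P}$, $\forall\mathrm{CP}$, and $\exists\forall\mathrm{CP}$, respectively:

$$\Pr_z[F(z)]=\tfrac12,\qquad \forall y\,\Pr_z[F(y,z)]\ge\tfrac12,\qquad \exists x\,\forall y\,\Pr_z[F(x,y,z)]\ge\tfrac12 .$$

For circuits these are the standard complete problems. To pass to formulas, introduce variables $g_1,\dots,g_m$ for the gates, and let $\Psi$ say that they are correct and that the output is 1. If the circuit accepts with probability $p$, then $(\neg f\wedge\Psi)\vee(f\wedge(z_1\vee g_1\vee\dots\vee g_m))$ holds with probability $\frac12+2^{-m-1}(p-\frac12)$ over $f,z,g$.

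We also use SUCCINCT 3SAT, which is NEXP-complete (Papadimitriou & Yannakakis 1986; Papadimitriou 1994). Its input is a circuit that maps $(i,j)$ to the $j$th literal of the $i$th clause of a 3CNF formula, and it asks whether that formula is satisfiable. By repeating clauses and literals, we may let $i$ and $j$ range over all strings of their lengths. A literal is encoded as a variable name followed by a sign bit.

## Hardness of Approximate Aggregation

For fixed ε, the problem ε-AGGREGATION is the following.

**Instance:** A factored MDP $M$ and a positive integer $k$.

**Question:** Is $\mu_\varepsilon(M)\le k$?

Throughout this section we fix rationals $\varepsilon,\delta\in(0,1)$ and put

$$\theta=\min(1,3\varepsilon/2),\qquad \lambda=1-\varepsilon/\theta .$$

Thus $\varepsilon<\theta$ and $0<\lambda\le1/3$.

**Theorem 1** *There is a constant $d$, depending only on δ, such that for every $\varepsilon'\in[\varepsilon,\theta)$ it is NEXP-hard to distinguish the following cases for a $d$-local MDP $M$ with $n$ fluents:*

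1. $\mu_\varepsilon(M)\le3$;
2. $\mu_{\varepsilon'}(M)>2^{(1-\delta)n}$.

*The problem ε-AGGREGATION is NEXP-complete for every fixed $k\ge3$, and also when $k$ is given in unary or binary.*

The proof passes through an intermediate problem. A *selection problem* consists of a Markov chain $K$ on $\{0,1\}^N$, two subcubes $X$ and $Y$, and a coordinate $e$ that is free in $Y$. The chain is given by a 2TBN with no synchronous arcs and at most five parents per fluent. Two points of $Y$ are *rivals* if they differ exactly in coordinate $e$. For $\gamma>0$, a *γ-solution* is a set $W\subseteq\{0,1\}^N$ such that

- (S1) $X\subseteq W$;
- (S2) $W$ contains no pair of rivals;
- (S3) $K(u,W)\ge\gamma$ for every $u\in W$.

Let $C(i,j,z)$ be a circuit of fan-in two whose output is a literal. An assignment σ *γ-satisfies* $C$ if for every $i$ there is a $j$ with

$$\Pr_z[\,C(i,j,z)\text{ is true under }\sigma\,]\ge\gamma .$$

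If $z$ is the empty string and $0<\gamma\le1$, this says that σ satisfies the CNF formula encoded by $C$.

**Lemma 2** *From $C$ one can compute in polynomial time a selection problem with the following properties. If some assignment $\frac12$-satisfies $C$, there is a $\frac12$-solution. If there is a γ-solution, some assignment γ-satisfies $C$.*

**Proof.** We use one-bit registers for the bits of $i$, $j$, and $z$, for the gates of $C$, and for the bits of an output literal $\ell$. Consider the following program, and let $m$ be its number of instructions.

1. Set the bits of $j$ by fair coins, one bit per instruction.
2. Set all bits of $z$ by independent fair coins, in one instruction.
3. Evaluate the gates in topological order, one per instruction.
4. Copy the output of $C$ to $\ell$, in one instruction.
5. Set all registers outside $\ell$ to zero, in one instruction.

A state of $K$ consists of the registers and clock bits $t_1,\dots,t_m$. In each step the clock shifts: $t_1$ becomes 0, and $t_{q+1}$ takes the old value of $t_q$. Instruction $q$ is executed on the old register values when the old value of $t_q$ is 1. A register that is not written keeps its value. Each register is written by at most two instructions, and if both are enabled, the erasure takes priority. So a register has at most five parents: itself, two clock bits, and two operands. There are no synchronous arcs.

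In $X$, the bits of $i$ are free, $t_1=1$, and everything else is 0. In $Y$, the bits of $\ell$ are free and everything else is 0. Let $e$ be the sign bit of $\ell$. The points of $Y$ are absorbing. We identify them with literals, so that rivals are complementary literals. A run from $X$ first enters $Y$ at time $m$, at the literal $C(i,j,z)$.

Suppose that σ $\frac12$-satisfies $C$, using the choices $j(i)$. Let $W$ consist of

- all true literals in $Y$;
- for each $i$, the states at times $0,\dots,|j|$ of the run whose coins produce $j(i)$;
- the later states of the continuations of that run in which $C(i,j(i),z)$ is true.

Conditions (S1) and (S2) hold by construction. A step that sets a bit of $j$ stays in $W$ with probability at least $1/2$. So does the step that sets $z$, by the choice of $j(i)$. Every later step stays in $W$ with probability 1. This gives (S3).

Conversely, let $W$ be a γ-solution. By (S2), some assignment σ makes every literal in $W\cap Y$ true. Fix $i$. Its starting state is in $W$, and every state of $W$ has a successor in $W$. So we can reach a state of $W$ at time $|j|$, holding some value $j$. By (S3), at least a γ fraction of the strings $z$ lead from there into $W$. For each such $z$, the rest of the run is deterministic and so stays in $W$. Hence $C(i,j,z)$ lies in $W\cap Y$ and is true. □

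The next lemma is the main step. It lets each point $u$ join either of two blocks, as states do in the subset sum reduction of Kiefer and Tang (2021). The difficulty is that a partition might evade the constraints by using additional blocks. We prevent this by placing an exponentially long path in front of the constraints (S1) and (S2).

**Lemma 3** *There is a constant $d=d(\delta)$ such that from a selection problem one can compute in polynomial time a $d$-local MDP $M$ with $n\ge N$ fluents and the following properties.*

*(a) If $W$ is a $\frac12$-solution, then $M$ has an ε-homogeneous partition with three blocks. The length of its description is polynomial in $N$ and the size of a formula for $W$.*

*(b) If $\varepsilon\le\varepsilon'<\theta$ and $\mu_{\varepsilon'}(M)\le2^{(1-\delta)n}$, then there is a γ-solution with $\gamma=\dfrac{\theta-\varepsilon'}{2(\theta-\varepsilon)}$.*

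**Proof.** *The counter.* We use a standard counter with delayed carries. Let $w=\lceil2/\delta\rceil$, $b=2^w$, and $h=N+3$. A counter κ has $w$-bit digits $p_0,\dots,p_{h-1}$ and carry bits $c_1,\dots,c_h$. With the convention $c_0=1$, its next value $\kappa^+$ is given by

$$p_i^+=(p_i+c_i)\bmod b,\qquad c_{i+1}^+=\lfloor(p_i+c_i)/b\rfloor\qquad(0\le i<h).$$

The counter has *expired* if $c_h=1$. Until then, each update increases $\sum_{i<h}p_ib^i+\sum_{i=1}^hc_ib^i$ by exactly one. This quantity is bounded, and it is at least $b^h$ for an expired counter. So the sequence $\kappa_0=0,\ \kappa_{t+1}=\kappa_t^+$ first expires at some time $L\ge2^{hw}$.

*The MDP.* A state consists of a flag saying whether it is *live* or *dead*, a two-bit mode, a point $u\in\{0,1\}^N$, and a counter. Hence $n=h(w+2)$, and

$$L\ge 2^{hw}\ge2^{(1-\delta)n}.$$

The modes are wait $=00$, even $=01$, run $=10$, and odd $=11$. Live states in mode odd have reward 1, and all other states have reward 0.

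Every dead state moves to the dead state ⊥ whose other fluents are all zero. From a live state, the flag stays live with probability θ. Independently, the other fluents change as in the following table. Here $\pi_X$ and $\pi_Y$ overwrite the coordinates fixed by $X$ and $Y$ with their fixed values.

| Mode | Counter κ | Next mode, point, and counter |
|---|---|---|
| wait | not expired | $(\text{wait},u,\kappa^+)$ |
| wait | expired | $(\text{run},\pi_Xu,0)$ |
| even | any | $(\text{odd},u,\kappa)$ |
| odd | not expired | $(\text{even},u,\kappa^+)$ |
| odd | expired | $(\text{run},u',0)$, where $u'$ is $\pi_Yu$ with bit $e$ replaced by a fair coin |
| run | any | $(\text{run},u',0)$ with probability $2\lambda$, otherwise $(\text{odd},u',0)$, where $u'$ is drawn independently from $K(u,\cdot)$ |

The codes of run and odd differ in one bit, so in every row the new fluents are independent given the old state. Thus no synchronous arcs are needed. Every fluent may read the flag, the mode, and $c_h$. Beyond these, a counter fluent reads one digit and one carry, and a bit of $u$ reads itself and its parents in $K$. So $M$ is $d$-local with $d=\max(w+5,10)$. We write $[u]$ for the live state $(\text{run},u,0)$.

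*Proof of (a).* Take the following blocks, which clearly have descriptions of the required length.

- $B_0$ contains the dead states, the live wait states, and the live run states with $u\in W$.
- $B_1$ contains the live even states and the live run states with $u\notin W$.
- $B_2$ contains the live odd states.

The reward is constant on each block. Say that the *targets* of $B_0,B_1,B_2$ are $B_0,B_2,B_1$, respectively. For a live state $s$, let $\nu_s$ be the distribution of the next block, conditioned on staying live. For a dead state $s$, let $\nu_s$ be concentrated on $B_0$. For all $s,s'$ and every block $B$,

$$T(s,B)-T(s',B)=\theta\,\bigl(\nu_s(B)-\nu_{s'}(B)\bigr).$$

We check that $\nu_s$ gives mass at least λ to the target of the block of $s$.

- For dead states and live even states the mass is 1. It is also 1 for live wait states, by (S1).
- For live run states with $u\in W$ it is $2\lambda K(u,W)\ge\lambda$, by (S3).
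- For live run states with $u\notin W$ it is $1-2\lambda\ge\lambda$.
- For live odd states it is at least $1/2$, by (S2).

Two distributions that both give mass at least λ to the same point differ by at most $1-\lambda$ on every event. Since $\theta(1-\lambda)=\varepsilon$, the partition is ε-homogeneous.

*Proof of (b).* Fix an $\varepsilon'$-homogeneous partition with at most $L$ blocks, and let $\eta=\theta-\varepsilon'>0$. Call a union $U$ of blocks *quiet* if all its states have reward 0, and every live state of $U$ moves to the live part of $U$ with probability at least η. A union of quiet sets is quiet, so there is a largest quiet set $Q$. It contains no live odd state, because of the reward. It therefore contains no live even state either. We will show that

$$W=\{u:[u]\in Q\}$$

is a γ-solution.

Let $D$ be the union of the blocks that contain a dead state. Its states have reward 0. Dead states move to ⊥ with probability 1, so any live $s\in D$ moves into the block of ⊥ with probability at least $1-\varepsilon'$. At most $1-\theta$ of this mass falls on dead states, which leaves at least η. Hence $D$ is quiet, and $D\subseteq Q$.

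*Claim.* Let $s_0,\dots,s_l$ be live states outside $D$, with $l\ge L$, such that $s_{t+1}$ is the only live successor of $s_t$ for each $t<l$. Then some union $U$ of blocks of these states contains $s_l$, contains only live states, and satisfies $T(s,U)\ge\eta$ for all $s\in U$.

To prove the claim, use the pigeonhole principle to choose $i<j$ with $s_i$ and $s_j$ in the same block. Let $U$ be the union of the blocks of $s_i,\dots,s_{j-1}$. It is disjoint from $D$, so its states are live. Any $s\in U$ shares a block with some $s_t$, where $i\le t<j$. The block of $s_{t+1}$ is contained in $U$, and $s_t$ enters it with probability at least θ. So $s$ enters it with probability at least $\theta-\varepsilon'=\eta$. In particular, every state of $U$ has a live successor in $U$. By induction $s_i,s_{i+1},\dots,s_l$ all lie in $U$, and the claim follows.

For (S1), let $u\in X$ and consider the live path

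$$(\text{wait},u,\kappa_0),\ \dots,\ (\text{wait},u,\kappa_L),\ [u].$$

If it meets $D$, then it stays in $D$, because $D$ is quiet. Otherwise the claim gives a set $U$ containing $[u]$, and $U$ is quiet because every state on the path has reward 0. In both cases $[u]\in Q$.

For (S2), let $u$ and $u'$ be rivals, and consider the live path

$$(\text{odd},u,\kappa_0),\ (\text{even},u,\kappa_1),\ (\text{odd},u,\kappa_1),\ \dots,\ (\text{odd},u,\kappa_L).$$

It avoids $Q$, and hence avoids $D$. The set $U$ given by the claim is disjoint from $Q$, because $Q$ is a union of blocks. The last state of the path has a live successor in $U$, and its only live successors are $[u]$ and $[u']$. So one of these lies outside $Q$.

For (S3), let $u\in W$. The probability that $[u]$ moves to the live part of $Q$ is exactly $2\lambda\theta\,K(u,W)$, and this is at least η. Since $\lambda\theta=\theta-\varepsilon$, we obtain $K(u,W)\ge\gamma$. □

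**Proof of Theorem 1.** Regard an instance of SUCCINCT 3SAT as a circuit $C$ with empty $z$, and apply Lemmas 2 and 3. If the formula is satisfiable, there is a $\frac12$-solution, so $\mu_\varepsilon(M)\le3$. If $\mu_{\varepsilon'}(M)\le2^{(1-\delta)n}$, there is a γ-solution with $\gamma>0$, so the formula is satisfiable.

Adding unused gates to $C$ makes $2^{(1-\delta)n}$ exceed any fixed $k$. Taking $\varepsilon'=\varepsilon$ then gives the hardness of ε-AGGREGATION. For membership in NEXP, guess a partition of the $2^n$ states and check the definition. □

**Remark:** The proof of Lemma 3(a) bounds the total variation distance between next-block distributions by ε. So Theorem 1 also holds if homogeneity is measured in total variation, the stricter criterion that corresponds to the $L_1$ norm of Even-Dar and Mansour (2003).

**Corollary 4** *Let $\varepsilon\le\varepsilon'<\theta$. No polynomial-time algorithm computes, for every factored MDP $M$, a number between $\mu_{\varepsilon'}(M)$ and $|\mathcal S|^{1-\delta}\mu_\varepsilon(M)$.*

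**Proof.** Apply Theorem 1 with $\delta/2$, padding so that $2^{\delta n/2}\ge3$. Such an algorithm would distinguish the two cases. But $\mathrm P\ne\mathrm{NEXP}$, by the time hierarchy theorem. □

A partition is of little use unless it can be written down. Goldsmith and Sloan therefore define the $k$-PARTITION EXISTENCE problem, which we state for fixed ε.

**Instance:** A factored MDP $M$, a positive integer $k$, and a bound $c$ in unary.

**Question:** Does some description of at most $c$ bits define an ε-homogeneous partition of $M$ with at most $k$ blocks?

Their Proposition 3 places this problem in $\exists\forall\mathrm{CP}$. We prove the matching lower bound.

**Theorem 5** *For every fixed $k\ge3$, $k$-PARTITION EXISTENCE is $\exists\forall\mathrm{CP}$-complete. Hardness holds for $d$-local MDPs, and with the promise that $\mu_\varepsilon(M)>2^{(1-\delta)n}$ in every negative instance.*

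**Proof.** For membership, guess the description and apply the $\forall\mathrm{CP}$ test in Theorem 6 below.

For hardness, start from the question $\exists x\,\forall y\,\Pr_z[F(x,y,z)]\ge\frac12$, where $x$ has $q\ge1$ bits. Take variables $v_1,\dots,v_q$, let $i=(x,y)$, and let $j$ and the variable names have $\lceil\log_2(q+1)\rceil$ bits. Define the literal

$$C(i,j,z)=\begin{cases}
v_j\ne x_j&\text{if }1\le j\le q,\\
v_1=x_1&\text{if }j\notin\{1,\dots,q\}\text{ and }F(x,y,z)=1,\\
v_1\ne x_1&\text{otherwise.}
\end{cases}$$

Each output bit of $C$ has a formula of polynomial size, and we use these formulas as the circuit. Apply Lemmas 2 and 3 to obtain $M$, padding so that $2^{(1-\delta)n}\ge k$.

Suppose that $\mu_\varepsilon(M)\le2^{(1-\delta)n}$. Lemma 3(b) with $\varepsilon'=\varepsilon$ gives a $\frac12$-solution, so some σ $\frac12$-satisfies $C$. Let $x$ be the string of values of $v_1,\dots,v_q$ under σ. For $i=(x,y)$, every $j\in\{1,\dots,q\}$ gives a false literal. Any other $j$ gives a true literal exactly when $F(x,y,z)=1$. Hence $\Pr_z[F(x,y,z)]\ge\frac12$ for all $y$.

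Conversely, let $x^*$ be a witness, and let σ assign $x^*$ to $v_1,\dots,v_q$. Let $j(x,y)$ be the first position where $x$ differs from $x^*$, or 0 if there is none. With these choices σ $\frac12$-satisfies $C$.

It remains to give a short formula for the solution $W$ built in Lemma 2. Each bit of $j(x,y)$ has a formula of size $O(q^2)$. So along the chosen runs, each register is given by a polynomial-size formula in $i$ and $z$. For each time before $m$, the states of $W$ at that time are described by the conjunction of four conditions:

- the clock shows that time;
- each register written so far agrees with its formula;
- all other registers outside $i$ are zero;
- if $z$ has been set, then $x\ne x^*$ or $F(x,y,z)=1$.

Take the disjunction over these times and over the $O(q)$ true literals in $Y$. Its size is bounded by a fixed polynomial in the length of the instance, independently of $x^*$. By Lemma 3(a), so is the description length of a three-block partition. The reduction outputs this bound as $c$. □

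## Hardness of Testing a Partition

We turn to the problem of deciding whether a given description defines an ε-homogeneous partition. Goldsmith and Sloan treat $\varepsilon=1/2$ and three blocks, by a reduction from the existential majority problem for 3CNF formulas. That problem was then believed to be $\mathrm{NP^{PP}}$-complete. Akmal and Williams (2021, Theorems 1.1 and 1.4) have since shown that one can decide in polynomial time whether at least half, or more than half, of the assignments satisfy a 3CNF formula. The existential problem is therefore in NP, so that reduction does not establish $\mathrm{coNP^{PP}}$-hardness. The statement itself is true, in a stronger form.

**Theorem 6** *Testing ε-homogeneity is $\mathrm{coNP^{PP}}$-complete for every fixed rational $\varepsilon\in(0,1)$, and $\mathrm{C_=P}$-complete for $\varepsilon=0$. Hardness holds with one action and two blocks, when no fluent has a parent other than its own old value. The same classification holds for ε-AGGREGATION with $k=2$.*

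**Proof.** For the upper bound, quantify universally over $s,s',a$, and $B$. One can check in polynomial time that $s$ lies in exactly one block, and that rewards agree if $s$ and $s'$ share a block. The function

$$G(s,s',a,B)=\Lambda\bigl(T(s,a,B)-T(s',a,B)\bigr)$$

is in GapP, so $G\le\varepsilon\Lambda$ is a PP condition. This puts the test in $\forall\mathrm{CP}$. For $\varepsilon=0$, sum $G^2$ over all tuples in which $s$ and $s'$ share a block, and add the number of failures of the polynomial-time checks. The result is a GapP function that vanishes exactly on the positive instances.

For the lower bound with $\varepsilon>0$, take a formula $F(y,z)$. The fluents $y$ and one further fluent $f$ keep their values. The fluents $z$ are set by fair coins. Fluents $g_1$ and $g_2$ are set to 1 with probabilities $\varepsilon^2$ and $2\varepsilon/(1+\varepsilon)$. The blocks are

$$B=f\wedge\bigl(g_1\vee(g_2\wedge\neg F(y,z))\bigr)$$

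and its complement, and the reward is the indicator of $B$. If $f=0$ in state $s$, then $T(s,B)=0$. If $f=1$, then

$$T(s,B)=\varepsilon^2+2\varepsilon(1-\varepsilon)\Pr_z[\neg F(y,z)],$$

which is at most ε exactly when $\Pr_z[F(y,z)]\ge\frac12$. Every value of $(y,f)$ occurs in the complement of $B$. So the partition is ε-homogeneous exactly when this inequality holds for all $y$.

For $\varepsilon=0$, take a formula $F(z)$ and let $p=\Pr_z[F(z)]$. Let $f$ keep its value, set $z$ and $g$ by fair coins, and use $B=g\wedge(f\oplus F(z))$, again with its indicator as the reward. Then $T(s,B)$ is $p/2$ or $(1-p)/2$, according to the value of $f$. Both values of $f$ occur outside $B$, so the partition is 0-homogeneous exactly when $p=\frac12$.

Finally, the only candidate with at most two blocks that needs testing consists of the states with the same rewards as $0^n$ and the remaining states, if any. Indeed, a single block works if the rewards do not depend on the state, and otherwise the partition is forced. So aggregation with $k=2$ reduces to testing. In both constructions above, this candidate is the given partition. □

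**Remark:** Goldsmith and Sloan report that exact testing is complete for $\mathrm{coNP^{C_=P}}=\mathrm{coNP^{PP}}$. By Theorem 6, this fails under many-one reductions unless $\mathrm{coNP^{PP}}=\mathrm{PP}=\mathrm{C_=P}$. The exact test applies its universal quantifier only to *equalities* between counts, and the familiar sum of squares absorbs that quantifier.

### An easy case

For local MDPs, the step from two blocks to three is a step from P to NEXP-completeness. The easy half is essentially a case of Theorem 4 of Goldsmith and Sloan.

**Proposition 7** *For fixed $d$, one can decide in polynomial time whether a $d$-local MDP satisfies $\mu_\varepsilon(M)\le2$.*

**Proof.** We test the candidate partition described above. The reward and block of a state depend on at most three fluents, and the probability of entering a block depends on at most $3d$ parents of those fluents. So it suffices to compare at most $2^{3d+3}$ partial assignments. □

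## Hardness of Exact Aggregation

Write $s\sim_0s'$ if $s$ and $s'$ have the same rewards. Write $s\sim_{i+1}s'$ if $s\sim_is'$ and $T(s,a,B)=T(s',a,B)$ for all actions $a$ and all classes $B$ of $\sim_i$. The limit $\sim$ of these relations is the coarsest 0-homogeneous partition (Dean & Givan 1997). Each round before the limit adds a class, so $\mu_0(M)\le k$ exactly when $\sim_k$ has at most $k$ classes.

One might hope that refinement needs only a fixed number of levels of counting whenever the final partition is small. The next theorem confirms this for constantly many blocks. For polynomially many blocks, it shows that the problem is PSPACE-complete. The third part is the expected succinct counterpart of the P-completeness of probabilistic bisimilarity (Chen, van Breugel, & Worrell 2012).

**Theorem 8** *The problem 0-AGGREGATION is*

1. *$\mathrm{C_=P}$-complete for every fixed $k\ge2$;*
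2. *PSPACE-complete when $k$ is given in unary;*
3. *EXP-complete when $k$ is given in binary.*

*All three lower bounds hold with one action.*

**Proof.** *Fixed $k$.* Let $\Delta_0(s,s')$ be 0 if $s\sim_0s'$ and 1 otherwise. Define

$$\Delta_{i+1}(s,s')=\Delta_i(s,s')+\sum_{a}\sum_{t_1,\dots,t_k\in\mathcal S}\Bigl(\sum_{t\in\mathcal S}\Lambda\bigl(T(s,a,t)-T(s',a,t)\bigr)\prod_{j=1}^k\Delta_i(t,t_j)\Bigr)^2 .$$

These functions are nonnegative and nondecreasing in $i$. Since $k$ is fixed, $\Delta_k$ is in GapP.

By induction, $\Delta_i(s,s')$ depends only on the $\sim_i$-classes of its arguments, and it vanishes when $s\sim_is'$. For the inductive step, observe that the product is constant as $t$ ranges over a class of $\sim_i$.

Say that $\Delta_i$ is *exact* if it vanishes only when $s\sim_is'$. Clearly $\Delta_0$ is exact. Suppose that $\Delta_i$ is exact and that $\sim_i$ has at most $k$ classes. We show that $\Delta_{i+1}$ is exact. This is trivial if there is only one class. Otherwise, given a class $B$, choose $t_1,\dots,t_k$ outside $B$ so that they meet every other class. The product is then a positive multiple of the indicator of $B$. Thus $\Delta_{i+1}(s,s')=0$ forces $s\sim_i s'$ and $T(s,a,B)=T(s',a,B)$ for all $a$ and $B$, as required.

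Now consider the GapP function

$$\sum_{s_0,\dots,s_k\in\mathcal S}\ \prod_{0\le p<q\le k}\Delta_k(s_p,s_q).$$

If $\mu_0(M)\le k$, every term vanishes. Otherwise, let $i\le k$ be least such that $\sim_i$ has more than $k$ classes. Then $\Delta_i$ is exact, and representatives of $k+1$ classes give a positive term. This proves membership in $\mathrm{C_=P}$.

For hardness, add $\lceil\log_2k\rceil$ unchanging fluents to the exact construction of Theorem 6. On $k-2$ of their settings, override the reward with the distinct values $2,\dots,k-1$. Each new reward class is closed under transitions. The reward partition now has $k$ blocks, and it is 0-homogeneous exactly when the original one was.

*Upper bounds for variable $k$.* Refinement on the explicit state space takes exponential time. For unary $k$, decide $s\sim_{i+1}s'$ by looping over actions and class representatives, and summing the transition probabilities with recursive calls to $\sim_i$. Each of the $k$ levels uses polynomial space. We can then count the states that are lexicographically first in their $\sim_k$-classes.

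*Lower bounds for variable $k$.* Consider a circuit with layers $0,\dots,m$, whose gates are named by binary strings. A *signal* is a gate or its negation. Each gate above layer 0 is the conjunction of two signals of the preceding layer. The wiring and the values in layer 0 are computed by a small circuit, which is the input.

Evaluating a given signal ω of layer $m$ is PSPACE-hard for unary $m$: use the game tree of a quantified Boolean formula, with one layer per quantifier. It is EXP-hard for binary $m$: use the tableau of a Turing machine, with constantly many layers per step. We may assume that every layer has a designated constant signal $\mathbf 1$, with negation $\mathbf 0$.

We simulate this circuit with only seven blocks per layer. To do so, we make the distribution of the next block reveal the value of a gate and nothing else about its inputs. This is the principle of the randomized encodings of Ishai and Kushilevitz (2000).

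For signals α and β of layer $i$, there is a state $V_i(\alpha)$. If $i<m$, there are also states $A_i(\alpha,\beta)$ and $P_i(\alpha,\beta)$. The *type* of these states is, respectively, the value of α, the integer sum of the values of α and β, and the parity of that sum. Put $k=7m+3$, and add states $Z_0,\dots,Z_k$. Each state moves to a uniformly chosen entry of its list in the following table, where $g=\alpha\wedge\beta$ is a gate of layer $i+1$.

| State | List of successors |
|---|---|
| $V_0(\alpha)$ | $V_0(\alpha)$ |
| $A_i(\alpha,\beta)$ | $V_i(\alpha),\ V_i(\beta)$ |
| $P_i(\alpha,\beta)$ | $A_i(\alpha,\beta),\ A_i(\neg\alpha,\neg\beta)$ |
| $V_{i+1}(g)$ | $P_i(\alpha,\mathbf0),\ P_i(\beta,\mathbf0),\ P_i(\alpha,\neg\beta),\ P_i(\mathbf0,\mathbf0)$ |
| $V_{i+1}(\neg g)$ | $P_i(\alpha,\mathbf1),\ P_i(\beta,\mathbf1),\ P_i(\alpha,\beta),\ P_i(\mathbf0,\mathbf1)$ |
| $Z_0$ | $Z_0,\ V_m(\omega)$ |
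| $Z_j$, $j>0$ | $Z_{j-1},\ V_m(\mathbf1)$ |

The reward of $V_0(\alpha)$ is its type, the reward of each $Z_j$ is 2, and all other rewards are 0.

Group the $V$, $A$, and $P$ states by letter, layer, and type. This gives $7m+2$ groups. The distribution of the next group depends only on the current one:

- An $A$ state of type τ moves to type 1 with probability $\tau/2$.
- A $P$ state of type 1 moves to type 1 with certainty. One of type 0 moves to types 0 and 2 with probability $1/2$ each.
- A $V$ state of type τ above layer 0 moves to type 1 with probability $(1+2\tau)/4$. For a gate, this follows from the identity $x+y+1-(x\oplus y)=1+2xy$ on bits. For a negated gate, all four parities are flipped, and $4-(1+2xy)=1+2(1-xy)$.

So each group lies within a class of $\sim$. The same three rules show, by induction from the rewards in layer 0, that states with the same letter and layer but different types lie in different classes.

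If ω has value 1, all the $Z_j$ can form one further block, so $\mu_0\le k$. Suppose that ω has value 0. The $Z_j$ are separated from all other states by their reward. Among them, only $Z_0$ cannot move to the class of $V_m(\mathbf1)$, so $\{Z_0\}$ is a class. If $\{Z_0\},\dots,\{Z_{j-1}\}$ are classes, then so is $\{Z_j\}$, since $Z_j$ is the only remaining state that can move to $Z_{j-1}$. Hence $\mu_0>k$.

It remains to give a 2TBN. Encode the states in binary, and make unused codes absorbing with reward 0, so that they join the class of $V_0(\mathbf0)$. A polynomial-size circuit computes the next state from the current state and two fair coins. Add a fluent for each coin and gate, joined by synchronous arcs. Neither the reward nor the next transition reads the old values of these extra fluents. By induction each $\sim_i$ ignores them, so $\mu_0$ is unchanged. □

## Other Approaches

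Practical methods often restrict the form of the partition, for instance by keeping only selected fluents. The selection can itself be hard. Simas (2026) obtains $\mathrm{NP^{NP^{PP}}}$-completeness for a problem of choosing the inputs to a decision rule, which is a different question from homogeneity. Theorem 5 applies to general formula descriptions, and its negative instances have no small partition of any form.

Another approach is to relax both the number of blocks and the error, as Even-Dar and Mansour (2003) do for explicit tables. For factored models, Corollary 4 rules out polynomial-time estimates that lose a factor $|\mathcal S|^{1-\delta}$ in size while keeping the error at a fixed value below $\min(1,3\varepsilon/2)$. We have not determined how far the factor $3/2$ can be increased. We also leave open the complexity of $k$-PARTITION EXISTENCE for $\varepsilon=0$, which Theorem 6 places in $\mathrm{NP^{PP}}$.

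## References

Akmal, S., and Williams, R. 2021. MAJORITY-3SAT (and related problems) in polynomial time. In *Proc. FOCS 2021*. arXiv:2107.02748.

Chen, D.; van Breugel, F.; and Worrell, J. 2012. On the complexity of computing probabilistic bisimilarity. In *Proc. FoSSaCS 2012*.

Dean, T., and Givan, R. 1997. Model minimization in Markov decision processes. In *Proc. AAAI-97*, 106–111.

Dean, T.; Givan, R.; and Leach, S. 1997. Model reduction techniques for computing approximately optimal solutions for Markov decision processes. In *Proc. UAI-97*, 124–131.

Even-Dar, E., and Mansour, Y. 2003. Approximate equivalence of Markov decision processes. In *Proc. COLT 2003*.

Fenner, S.; Fortnow, L.; and Kurtz, S. 1994. Gap-definable counting classes. *Journal of Computer and System Sciences* 48(1):116–148.

Givan, R.; Dean, T.; and Greig, M. 2003. Equivalence notions and model minimization in Markov decision processes. *Artificial Intelligence* 147:163–223.

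Goldsmith, J., and Sloan, R. H. 2000. The complexity of model aggregation. In *Proc. AIPS 2000*, 122–129.

Ishai, Y., and Kushilevitz, E. 2000. Randomizing polynomials: A new representation with applications to round-efficient secure computation. In *Proc. FOCS 2000*.

Kiefer, S., and Tang, Q. 2021. Approximate bisimulation minimisation. In *Proc. FSTTCS 2021*. arXiv:2110.00326.

Papadimitriou, C. 1994. *Computational Complexity*. Addison-Wesley.

Papadimitriou, C., and Yannakakis, M. 1986. A note on succinct representations of graphs. *Information and Control* 71(3):181–185.

Simas, T. 2026. Less is harder than more: Proving unnecessary complexity. arXiv:2603.14689.

Torán, J. 1991. Complexity classes defined by counting quantifiers. *Journal of the ACM* 38(3):753–774.

Wagner, K. 1986. The complexity of combinatorial problems with succinct input representation. *Acta Informatica* 23:325–356.
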